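\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algorithmic,float}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}[2]{R^{\mathrm{#1}}_{\mathrm{#2}}}

\title{Sharp minimax rates for pure exploration in\\ multi-armed bandits with low rank structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
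\maketitle

\begin{abstract}
We study pure exploration with $N$ arms whose rewards are generated by a fixed or stochastic kernel of rank at most $d$. Liu, Nakamura, Hatano and Takimoto bounded the simple regret of an oblivious sampler after $n$ rounds by $O(d\sqrt{(\ln N)/n})$. We find the minimax regret together with its leading constant. If $N/d\to\infty$, $\ln N=o(d)$ and $d\ln N=o(n)$, it is $(1+o(1))\sqrt{2d\ln N/n}$ for oblivious samplers and $(1+o(1))\sqrt{2d\ln(N/d)/n}$ for adaptive samplers, for both kinds of kernel. For all $N\ge d$ and all $n$, we determine the four minimax regrets up to universal constants. The main step is a strong converse for identifying a word of a random code from adaptive noisy inner products.
\end{abstract}

\section{Introduction}
In the pure exploration problem of \citet{bubeck2009}, an algorithm pulls one of $N$ arms on each round and observes its reward. The environment ends the game at a round $n$ that is not announced. The algorithm then recommends an arm, and its \emph{simple regret} is the amount by which the mean of that arm falls short of the best mean.

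\citet{liu2023} added two features to this problem. The first is a low rank structure: the reward vector is the product of an observed $N\times d$ kernel, fixed or stochastic, and a hidden seed vector. The second is that the sampler is \emph{oblivious}, so only the recommendation may depend on the rewards. Their example is a crowdsourcing platform that assigns tasks but may not see the results. They proved the bound $O(d\sqrt{(\ln N)/n})$, which for stochastic kernels needs conditions on eigenvalues and norms.

We ask what the minimax regret is in this model, and how much is lost by sampling obliviously. For a fixed kernel, upper bounds of order $\sqrt{d\ln N/n}$ for oblivious samplers and $\sqrt{d\ln(eN/d)/n}$ for adaptive ones are now available \citep{lattimore2020,maiti2026}. The main obstacle is the adaptive lower bound. When $N$ is polynomial in $d$, the constructions with i.i.d.\ rewards that we know of give only $\Omega(\sqrt{d/n})$.

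\textbf{Main contributions:}
\begin{itemize}
\item For $N/d\to\infty$ and $\ln N=o(d)$, we show that the minimax regret is asymptotically $\sqrt{2d\ln N/n}$ for oblivious samplers and $\sqrt{2d\ln(N/d)/n}$ for adaptive samplers. Obliviousness therefore multiplies the number of rounds needed by $(1+o(1))\ln N/\ln(N/d)$. For $N=d^2$ it doubles it.
\item We determine the order of the minimax regret for all parameters (Table~\ref{tab}). The algorithms do not know $n$ and need no condition on eigenvalues or norms. A stochastic kernel costs an additive term $\ln N$ under the square root, and this term is necessary.
\end{itemize}

\begin{table}[H]
\caption{The minimax simple regret is $\Theta(\min\{1,\sqrt{H/n}\})$, with $H$ as shown.}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
& Fixed kernel & Stochastic kernel\\ \hline
Oblivious sampler & $d\min\{d,\ln N\}$ & $d\min\{d,\ln N\}+\ln N$\\ \hline
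Adaptive sampler & $d\min\{d,\ln(eN/d)\}$ & $d\min\{d,\ln(eN/d)\}+\ln N$\\ \hline
\end{tabular}
\end{table}

\textbf{Related Work:}
The closest work is that of \citet{maiti2026}, on fixed arm sets with additive Gaussian noise. They characterise fixed designs up to constants by a Gaussian width, which is $O(\sqrt{d\min\{d,\ln N\}})$. They also find an $\epsilon$-best arm adaptively, with constant confidence, in $O(d\ln(eN/d)/\epsilon^2)$ rounds. So the orders of the upper bounds for fixed kernels are not new. Their adaptive lower bounds concern balls, hypercubes, $m$-sets and multi-task bandits, and have order $d/\epsilon^2$ when $N$ is polynomial in $d$. To our knowledge, the leading constants, the matching adaptive lower bound for every $N$, and the tight rates for stochastic kernels are new.

A fixed kernel is a linear bandit with parameter noise. For that model, \citet{dani2007} and \citet{ezer2026} give lower bounds on cumulative regret that are tight, or nearly so, when $\ln N$ has order $d$. \citet{liu2023} state an adaptive lower bound $\Omega(\sqrt{d\ln N/n})$, using seed distributions that change over time. Table~\ref{tab} shows that for i.i.d.\ seeds $\ln N$ has to be replaced by $\ln(eN/d)$. A logarithm of such a ratio also appears in the lower bounds of \citet{chase2025} for bandits with expert advice and of \citet{drift2027} for drifting linear bandits. Both constructions use an environment that reacts to the learner.

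For stochastic contexts, \citet{zanette2021} build a non-reactive exploration policy from offline contexts. They compete with the best arm in each context, which is a different benchmark, and their bounds carry extra logarithmic factors.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The $i$-th component of a vector $\ba$ is $\ba(i)$, and $\bu_{t,i}$ is the $i$-th row of a matrix $U_t$. The pseudo-inverse of $A$ is $A^+$, and $\|\cdot\|$ is the Euclidean or operator norm. For a measure $\nu$ we write $\nu[f]=\int f\,d\nu$. A \emph{sign} is a random variable with values in $\{\pm1\}$. The letter $C$ denotes universal constants, $f\asymp g$ means $g/C\le f\le Cg$, and $f\sim g$ means $f/g\to1$.

\subsection{Pure exploration in multi-armed bandits}
The reward vectors $\bx_1,\bx_2,\dots\in[-1,1]^N$ are i.i.d.\ with mean $\bmu$. On round $t$ the algorithm pulls $I_t\in[N]$ and observes $y_t=\bx_t(I_t)$. After round $n$ it recommends $J_n\in[N]$. With $i^\star$ a best arm, the simple regret is
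\[
r_n=\bmu(i^\star)-\bmu(J_n).
\]
The MOSS algorithm of \citet{audibert2009}, run on $k$ arms for $m$ rounds, has expected cumulative regret at most $C\sqrt{km}$. Hence recommending the arm it pulled on a uniformly random round gives
\begin{equation}\label{eq:moss}
\E[r_m]\le C\sqrt{k/m}.
\end{equation}

\subsection{Low rank structure}
We use the model of \citet{liu2023}. Let $N\ge2$ and $1\le d\le N$. The rewards are $\bx_t=U_t\bv_t$. The kernels $U_t\in\mathbb{R}^{N\times d}$ and the seeds $\bv_t\in\mathbb{R}^d$ form two independent i.i.d.\ sequences with unknown distributions and means $U$ and $\bv$. The algorithm sees $U_t$ before choosing $I_t$. The kernel is \emph{fixed} if $U_t=U$ for all $t$.

A sampler is \emph{oblivious} if $I_t$ depends only on $U_1,\dots,U_t$ and private randomness. An \emph{adaptive} sampler may also use past rewards. Let $\Reg{obl}{fix}$, $\Reg{obl}{sto}$, $\Reg{ada}{fix}$ and $\Reg{ada}{sto}$ be the values of $\inf\sup\E[r_n]$ over the corresponding algorithms and environments. In this definition the algorithm may know $n$, which only strengthens our lower bounds.

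Each value is non-increasing in $n$. It is non-decreasing in $N$ and $d$, because we can repeat rows and append zero columns. Allowing adaptive samplers cannot increase it, and allowing stochastic kernels cannot decrease it.

\section{Main Result}
We prove the following theorem. The first sub-section treats the oblivious sampler, the second the adaptive sampler, and the third the lower bounds.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] Along any sequence of parameters with $N/d\to\infty$ and $\ln N=o(d)$,
\[
\Reg{obl}{fix}\sim\Reg{obl}{sto}\sim\sqrt{\frac{2d\ln N}{n}},
\qquad
\Reg{ada}{fix}\sim\Reg{ada}{sto}\sim\sqrt{\frac{2d\ln(N/d)}{n}},
\]
where each statement holds provided its right-hand side tends to zero.
\item[(ii)] If $d^2=o(\ln N)$ and $\ln N=o(n)$, then $\Reg{obl}{sto}\sim\Reg{ada}{sto}\sim\sqrt{2\ln N/n}$.
\item[(iii)] For all $N\ge2$, $d\le N$ and $n\ge1$, each of the four minimax regrets is $\asymp\min\{1,\sqrt{H/n}\}$, with $H$ given in Table~\ref{tab}.
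\end{enumerate}
All upper bounds are attained by algorithms that do not know $n$.
\end{theorem}

\subsection{Low rank reward with oblivious sampler}
We apply an optimal design to the kernel of each round, in the spirit of John's exploration \citep{bubeck2012}. By the theorem of \citet{kiefer1960}, applied in the row space of $U_t$, there is a distribution $\bm p_t$ on $[N]$ such that the range of $A_t=\sum_i\bm p_t(i)\bu_{t,i}^\top\bu_{t,i}$ contains every $\bu_{t,i}^\top$ and
\begin{equation}\label{eq:kw}
\bu_{t,i}A_t^+\bu_{t,i}^\top\le d\qquad\text{for all }i\in[N].
\end{equation}
Equivalently, $\bu_{t,i}^\top\bu_{t,i}\preceq dA_t$ for all $i$. We fix a measurable rule $U_t\mapsto\bm p_t$.

Put $\bz_t=\bu_{t,I_t}^\top y_t$, and let $\bar U,\bar A,\bar\bz$ be the averages of $U_t,A_t,\bz_t$ over $t\in[n]$. We use two estimators of $\bmu$:
\[
\hat\bmu=\frac1n\sum_{t=1}^nU_tA_t^+\bz_t,
\qquad
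\tilde\bmu=\bar U\bar A^+\bar\bz .
\]

\begin{algorithm}[H]
\caption{Oblivious pure exploration with fixed or stochastic kernel}\label{alg:obl}
\begin{algorithmic}
\FOR{$t=1,2,\dots$ until the stopping signal}
\STATE Observe $U_t$, compute $\bm p_t$ and pull $I_t$ drawn from $\bm p_t$.
\ENDFOR
\STATE Recommend $\argmax_i\hat\bmu(i)$ if $\ln N\le d$, and $\argmax_i\tilde\bmu(i)$ otherwise.
\end{algorithmic}
\end{algorithm}

We first record Bernstein's bound in the form we need.

\begin{lemma}\label{lem:mgf}
Let $\hat\bmu$ be computed from $m$ rounds of Algorithm~\ref{alg:obl}, and put $\bxi=\hat\bmu-\bmu$. For every $i$ we have $\E[\bxi(i)]=0$, $\E[\bxi(i)^2]\le d/m$ and
\[
\ln\E e^{\lambda\bxi(i)}\le\psi(\lambda):=\frac{\lambda^2d/m}{2(1-\lambda d/(3m))}\qquad(0<\lambda<3m/d).
\]
Moreover, $\inf_\lambda(\ell+\psi(\lambda))/\lambda=\sqrt{2d\ell/m}+d\ell/(3m)$ for every $\ell>0$.
\end{lemma}

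\begin{proof}
The variables $X_t=\bu_{t,i}A_t^+\bz_t$ are i.i.d., and $\E[X_t\mid U_t,\bv_t]=\bu_{t,i}A_t^+A_t\bv_t=\bx_t(i)$. By \eqref{eq:kw}, Cauchy--Schwarz and $|y_t|\le1$, we have $|X_t|\le d$ and $\E[X_t^2\mid U_t]\le\bu_{t,i}A_t^+A_tA_t^+\bu_{t,i}^\top\le d$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$,
\[
\E e^{sX_t}\le1+s\bmu(i)+\frac{s^2d}{2(1-sd/3)}\qquad(0<s<3/d).
\]
Take $s=\lambda/m$ and use $1+x\le e^x$. The infimum is attained at $1/\lambda=d/(3m)+\sqrt{d/(2m\ell)}$.
\end{proof}

\begin{theorem}\label{thm:obl}
With the sampler of Algorithm~\ref{alg:obl}, recommending a maximiser of $\hat\bmu$ gives
\begin{equation}\label{eq:up1}
\E[r_n]\le\sqrt{\frac{2d\ln N}{n}}+\frac{d\ln N}{3n},
\end{equation}
and recommending a maximiser of $\tilde\bmu$ gives
\begin{equation}\label{eq:up2}
\E[r_n]\le\frac{d}{\sqrt n}+\sqrt{\frac{2\ln N}{n}}.
\end{equation}
For a fixed kernel the last term of \eqref{eq:up2} can be dropped.
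\end{theorem}

\begin{proof}
If $J_n$ maximises an unbiased estimator with error $\bxi$, then $r_n\le\bxi(J_n)-\bxi(i^\star)$, so $\E[r_n]\le\E\max_i\bxi(i)$. For $\hat\bmu$, Jensen's inequality bounds this by $(\ln N+\psi(\lambda))/\lambda$, and Lemma~\ref{lem:mgf} gives \eqref{eq:up1}.

For $\tilde\bmu$, condition on all the kernels. The $\bz_t$ are then independent, with mean $A_t\bv$ and $\E[\bz_t\bz_t^\top]\preceq A_t$. Thus $\bw=\bar\bz-\bar A\bv$ is centred and
\[
\E[\bw^\top\bar A^+\bw]\le\frac1{n^2}\sum_t\tr(\bar A^+A_t)\le\frac dn .
\]
The rows of $\bar U$ satisfy $\bar\bu_i^\top\bar\bu_i\preceq\frac1n\sum_t\bu_{t,i}^\top\bu_{t,i}\preceq d\bar A$. Hence $\tilde\bmu(i)-\bar\bu_i\bv=\bar\bu_i\bar A^+\bw$, and this has absolute value at most $(d\,\bw^\top\bar A^+\bw)^{1/2}$ for all $i$ at once. So $\tilde\bmu-\bar U\bv$ is centred, and its largest entry has expectation at most $d/\sqrt n$.

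Now remove the conditioning. The vectors $U_t\bv=\E[\bx_t\mid U_t]$ are i.i.d.\ in $[-1,1]^N$ with mean $\bmu$. So $\tilde\bmu$ is unbiased, and Hoeffding's lemma gives $\E\max_i(\bar U\bv-\bmu)(i)\le\sqrt{2\ln N/n}$. For a fixed kernel, $\bar U\bv=\bmu$.
\end{proof}

\subsection{Low rank reward with adaptive sampler}
An adaptive sampler can first shortlist $d$ arms and then treat them as an ordinary bandit. \citet{maiti2026} use such a reduction for fixed arm sets. To obtain the exact constant without knowing $n$, we use slowly growing epochs and give the second stage a small share of each.

Let $\ell=\ln(1+N/d)$ and $q=\lceil\ell^{1/4}\rceil$. Put $s_0=0$, $m_k=\lfloor s_{k-1}/q\rfloor+1$ and $s_k=s_{k-1}+m_k$.

\begin{algorithm}[H]
\caption{Adaptive pure exploration with fixed or stochastic kernel}\label{alg:ada}
\begin{algorithmic}
\FOR{epochs $k=1,2,\dots$ until the stopping signal}
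\STATE Play $qm_k$ rounds with the sampler of Algorithm~\ref{alg:obl}.
\STATE Compute $\hat\bmu$ from all $qs_k$ such rounds so far. Let $S$ index its $d$ largest entries.
\STATE Run a fresh copy of MOSS on $S$ for $m_k$ rounds. Store the arm pulled on a uniformly random one of them.
\ENDFOR
\STATE Recommend the arm stored in the last completed epoch, or arm $1$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ada}
For every $n$, Algorithm~\ref{alg:ada} satisfies
\[
\E[r_n]\le(1+C\ell^{-1/4})\sqrt{\frac{2d\ell}{n}}+\frac{Cd\ell}{n}.
\]
\end{theorem}

\begin{proof}
We have $q\asymp\ell^{1/4}$, so for $n<(q+1)^2$ the claim follows from $r_n\le2$. Otherwise let $k$ be the last completed epoch. Then $n<(q+1)s_{k+1}$. This forces $s_k\ge q$, and hence $s_{k+1}\le(1+2/q)s_k$. Therefore
\begin{equation}\label{eq:epochs}
m:=qs_k\ge\frac{n}{(1+2/q)^2},\qquad m_k\ge\frac{s_k}{q+1}\ge\frac{n}{Cq^2}.
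\end{equation}
Let $S$ and $\bxi=\hat\bmu-\bmu$ belong to epoch $k$, and put $X=\frac1d\sum_{i\in S}\bxi(i)$. If $i^\star\notin S$, then $\bmu(i^\star)-\bmu(i)\le\bxi(i)-\bxi(i^\star)$ for all $i\in S$. So in every case
\[
\bmu(i^\star)-\max_{i\in S}\bmu(i)\le X_++|\bxi(i^\star)|.
\]
By convexity, $e^{\lambda X_+}\le1+\frac1d\sum_{i=1}^Ne^{\lambda\bxi(i)}$, so $\E e^{\lambda X_+}\le e^{\ell+\psi(\lambda)}$. Lemma~\ref{lem:mgf} and \eqref{eq:moss} now give
\[
\E[r_n]\le\sqrt{\frac{2d\ell}{m}}+\frac{d\ell}{3m}+\sqrt{\frac dm}+C\sqrt{\frac d{m_k}} .
\]
Substituting \eqref{eq:epochs} completes the proof.
\end{proof}

\subsection{Lower bound}
We use the seed distribution of \citet{dani2007}, as do \citet{liu2023}. For $\bc\in\{\pm1\}^d$, let $\bv_t=\pm\bm e_j$ with probability $(1\pm\epsilon\bc(j))/(2d)$ for each $j\in[d]$. An arm with row $\ba\in\{\pm1\}^d$ then returns a sign with mean $\epsilon\ip{\ba}{\bc}/d$.

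This leads to the following \emph{query game} with parameters $(N,d,\epsilon,n)$. A code $\bc_1,\dots,\bc_N\in\{\pm1\}^d$ is public, and a hidden index $i^\star$ is uniform on $[N]$. The algorithm makes $n$ queries $\ba_t\in\{\pm1\}^d$. Each returns a fresh sign $y_t$ with mean $h_t(\bc_{i^\star})$, where
\[
h_t(\bc)=\epsilon\ip{\ba_t}{\bc}/d .
\]
The algorithm then outputs a guess $J$. Along a sequence of parameters, we call the codes \emph{hard} for a class of algorithms if $\max_{i\ne j}|\ip{\bc_i}{\bc_j}|=o(d)$ and $\PP[J=i^\star]=o(1)$ uniformly over the class. Taking a hard code as the rows of a fixed kernel forces expected simple regret at least $(1-o(1))\epsilon$.

In the next three lemmas, $\eta\in(0,1)$ is fixed.

\begin{lemma}\label{lem:product}
Let $N\to\infty$. Let $P$ and $P'$ be laws of finitely many independent signs, with means $h_t$ and $h_t'$ that are uniformly $o(1)$. If $D=\sum_t(h_t-h_t')^2\le2(1-\eta)\ln N$, then every event $E$ satisfies
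\[
P(E)\le N^{1-\eta/2}P'(E)+O(1/\ln N).
\]
\end{lemma}

\begin{proof}
Under $P$, the variable $\ln(dP/dP')$ is a sum of independent terms bounded by $2|h_t-h_t'|$ in absolute value, so its variance is at most $4D$. Its mean is $(1+o(1))D/2$, because the divergence between two signs has second derivative $1/(1-h^2)$ in the first mean $h$. By Chebyshev's inequality, it exceeds $(1-\eta/2)\ln N$ with probability $O(1/\ln N)$.
\end{proof}

\begin{lemma}\label{lem:oblcode}
Suppose that $N/d\to\infty$, $\ln N=o(d)$, $\epsilon\to0$ and $n\epsilon^2/d\le2(1-\eta)\ln N$. Then there are codes that are hard for oblivious algorithms.
\end{lemma}

\begin{lemma}\label{lem:adacode}
Suppose that $N/d\to\infty$, $\ln N\le(\ln d)^2$, $\epsilon\to0$ and $n\epsilon^2/d\le2(1-\eta)\ln(N/d)$. Then there are codes that are hard for adaptive algorithms.
\end{lemma}

Both lemmas are proved in the supplementary material. The idea of Lemma~\ref{lem:adacode} is as follows. If the hidden word were uniform on the whole cube, $n$ queries would reveal at most about $n\epsilon^2/(2d)$ nats, with high probability. A random code imitates the cube on all level sets of the likelihood, down to measure about $d/N$. So the algorithm cannot exploit the code before it has gathered about $\ln(N/d)$ nats.

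\begin{theorem}\label{thm:lower}
If $N/d\to\infty$ and $\ln N=o(d)$, then
\[
\Reg{obl}{fix}\ge(1-o(1))\sqrt{\frac{2d\ln N}{n}},\qquad
\Reg{ada}{fix}\ge(1-o(1))\sqrt{\frac{2d\ln(N/d)}{n}}.
\]
If $N\to\infty$ and $d$ is arbitrary, then $\Reg{ada}{sto}\ge(1-o(1))\sqrt{2\ln N/n}$. Each statement holds provided its square root tends to zero.
\end{theorem}

\begin{proof}
In each case let $\epsilon$ be $\sqrt{1-\eta}$ times the square root in question. It suffices to prove the lower bound $(1-o(1))\epsilon$ for every fixed $\eta$. Lemma~\ref{lem:oblcode} gives the first statement, and Lemma~\ref{lem:adacode} gives the second when $\ln N\le(\ln d)^2$.

For the second statement we may therefore assume, by splitting the sequence, that $\ln N>(\ln d)^2$. We divide the coordinates into blocks. Put
\[
r=\frac d{\ln N},\qquad m=\Big\lceil\frac{\ln N}{(\ln r)^2}\Big\rceil,\qquad b=\lfloor d/m\rfloor,\qquad M=\lfloor N^{1/m}\rfloor,\qquad \epsilon'=\frac{\epsilon}{m(1-\epsilon)}.
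\]
Here $r\to\infty$ and $r\le d$, so $(\ln r)^2/2\le(\ln N)/m\le(\ln r)^2$. It follows that $b\asymp r(\ln r)^2$, $mb\sim d$ and $\ln(M/b)\sim(\ln N)/m\to\infty$. Eventually $\ln M\le(\ln b)^2$ and
\[
\frac{n\epsilon'^2}{b}=(1+o(1))\frac{n\epsilon^2}{md}\le2(1-\eta/2)\ln(M/b).
\]
So Lemma~\ref{lem:adacode} provides a hard code for the parameters $(M,b,\epsilon',n)$. Take as rows of the kernel all $M^m\le N$ concatenations of $m$ of its words, in dimension $mb\le d$. Let the hidden word $\bc=(\bc^1,\dots,\bc^m)$ be a uniformly random row.

Fix $k\in[m]$ and condition on the other blocks of $\bc$. The mean of the arm $\ba=(\ba^1,\dots,\ba^m)$ is
\[
\frac{\epsilon}{mb}\sum_{j=1}^m\ip{\ba^j}{\bc^j}=(1-\epsilon)\frac{\epsilon'\ip{\ba^k}{\bc^k}}{b}+\epsilon\,\omega(\ba),
\]
where $\omega(\ba)\in[-1,1]$ does not depend on $\bc^k$. A pull can thus be simulated in the small game. We query $\ba^k$ and keep the answer with probability $1-\epsilon$. Otherwise we replace it by an independent sign with mean $\omega(\ba)$. Hence the $k$-th block of the recommended row equals $\bc^k$ with probability $o(1)$, uniformly in $k$. Distinct words have inner product $o(b)$, so the recommended arm has expected mean $o(\epsilon)$. The best arm has mean $\epsilon$, which proves the second statement.

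For the third statement it suffices to take $d=1$ and $\bv_t=1$. Let $i^\star$ be uniform, and let the entries of $U_t$ be independent signs, with mean $\epsilon$ in row $i^\star$ and mean $0$ elsewhere. The rewards are functions of the kernels. Fix the private randomness and apply Lemma~\ref{lem:product}, with $P'$ the law under which all entries are fair. Averaging over $i^\star$ gives $\PP[J_n=i^\star]\le N^{-\eta/2}+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts (i) and (ii) follow from Theorems~\ref{thm:obl}, \ref{thm:ada} and~\ref{thm:lower}. The upper bounds in (iii) follow from $r_n\le2$ and Theorems~\ref{thm:obl} and~\ref{thm:ada}. In the adaptive case we use Algorithm~\ref{alg:ada} if $\ln(eN/d)\le d$, and the rule in \eqref{eq:up2} otherwise.

We turn to the lower bounds in (iii). Let $H'=d'\ln N'$ in the oblivious case and $H'=d'\ln(N'/d')$ in the adaptive case. There is a universal $C_0\ge3$ such that the fixed-kernel regret at $(N',d',n')$ is at least $\sqrt{H'/n'}$ whenever
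\[
N'\ge C_0d',\qquad d'\ge C_0\ln N',\qquad n'\ge C_0H'.
\]
Indeed, counterexamples with $C_0\to\infty$ would contradict Theorem~\ref{thm:lower}. If $d$ exceeds a large constant, these conditions hold for
\[
d'=\lfloor d/C_0\rfloor,\qquad N'=\min\{N,\lfloor e^{d'/C_0}\rfloor\},\qquad n'=\max\{n,\lceil C_0H'\rceil\}.
\]
Then $H'\asymp H$, and monotonicity gives the first column of Table~\ref{tab}. For bounded $d$ we have $H\asymp1$. Here we take $U=(1,-1)^\top$ and let $\bv_t$ be a sign with mean $\pm1/(4\sqrt n)$. The divergence between the two laws of $(\bv_1,\dots,\bv_n)$ is at most $3/16$, so Pinsker's inequality gives regret $\Omega(1/\sqrt n)$.

In the same way, the third statement of Theorem~\ref{thm:lower} gives $\Reg{ada}{sto}=\Omega(\min\{1,\sqrt{\ln N/n}\})$ for large $N$, and the two-arm example gives it for bounded $N$. Together with the first column, this yields the second column.
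\end{proof}

\begin{corollary}
For all $N\ge2$, $d\le N$ and $n\ge1$, the minimax cumulative regret of linear bandits with a fixed set of $N$ arms in $\mathbb{R}^d$ and i.i.d.\ rewards in $[-1,1]$ is $\Omega\big(\min\{n,\sqrt{nd\min\{d,\ln(eN/d)\}}\}\big)$.
\end{corollary}

\begin{proof}
Recommending the arm of a uniformly random round turns expected cumulative regret $R$ into expected simple regret $R/n$.
\end{proof}

\section{Conclusion and future work}
We determined the order of the minimax simple regret under a low rank structure, for oblivious and adaptive samplers and for fixed and stochastic kernels. When $N/d\to\infty$ and $\ln N=o(d)$ we also found the leading constant, and with it the exact cost of oblivious sampling.

The leading constants remain open when $N/d$ is bounded, and when $\ln N$ is at least of order $d$, apart from the case in Theorem~\ref{thm:main}(ii). It would also be useful to characterise the adaptive regret of each individual kernel.

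\section{Supplementary material}
Let $\nu$ be the uniform distribution on $\{\pm1\}^d$. We draw the words $\bc_1,\dots,\bc_N$ independently from $\nu$, and write $\hat\nu$ for their empirical distribution. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:orth}
\max_{i\ne j}|\ip{\bc_i}{\bc_j}|\le3\sqrt{d\ln N}=o(d).
\end{equation}
All estimates below hold far enough along the sequence of parameters and are uniform over algorithms. We may therefore condition on the private randomness and assume that the algorithm is deterministic. Constants in $O(\cdot)$ may depend on $\eta$.

We write $\PP_{\bc}$ and $\E_{\bc}$ for probability and expectation when $y_t$ has conditional mean $h_t(\bc)$. This also makes sense for real vectors $\bc$, as long as $|h_t(\bc)|\le1$. Under $\PP_{\bm0}$ the answers are independent fair signs.

\subsection{Proof of Lemma~\ref{lem:oblcode}}
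\emph{Choice of the code.} Let $\chi_1,\dots,\chi_N$ be independent fair signs. For a unit vector $\bw$, the variables $\ip{\bw}{\bc_i}^2-1$ and $\chi_i\ip{\bw}{\bc_i}^2$ are centred and have bounded sub-exponential norm. Bernstein's inequality on a $1/4$-net of the sphere with at most $9^d$ points \citep[see][Section~4.6]{vershynin2018} gives
\[
\E\Big\|\frac1N\sum_i\bc_i\bc_i^\top-I\Big\|+\E\Big\|\frac1N\sum_i\chi_i\bc_i\bc_i^\top\Big\|\le C\sqrt{d/N}=o(1).
\]
For $Q\succeq0$ with $\tr Q\le1$, put $\phi_Q(\bc)=(\bc^\top Q\bc-1)_+$. Symmetrisation and the contraction principle give
\[
\E\sup_Q\big(\hat\nu[\phi_Q]-\nu[\phi_Q]\big)\le2\,\E\sup_Q\frac1N\sum_i\chi_i\bc_i^\top Q\bc_i\le2\,\E\Big\|\frac1N\sum_i\chi_i\bc_i\bc_i^\top\Big\| .
\]
The supremum on the left is non-negative, since $Q=0$ is allowed. By Markov's inequality we can fix a code that satisfies \eqref{eq:orth} and
\begin{equation}\label{eq:oblprop}
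\hat\nu[\bc\bc^\top]\preceq2I,\qquad\sup_Q\big(\hat\nu[\phi_Q]-\nu[\phi_Q]\big)=o(1).
\end{equation}

\emph{The success probability.} The queries $\ba_1,\dots,\ba_n$ are now fixed, and $Q=\frac1{nd}\sum_t\ba_t\ba_t^\top$ has trace $1$. Fix an integer $k$. Let $\Pi$ project onto the span of $k$ leading eigenvectors of $Q$, and put $Q'=Q(I-\Pi)$, so that $\|Q'\|\le1/k$. Under $\nu$, the form $\bc^\top Q'\bc$ has mean at most $1$ and variance at most $2\tr(Q'^2)\le2/k$. Hence $\nu[\phi_{Q'}]\le\sqrt{2/k}$.

Call a word $\bc$ \emph{good} if $\bc^\top Q'\bc\le1+\eta/4$ and $\|\Pi\bc\|\le k$. By \eqref{eq:oblprop} and Markov's inequality, the fraction of words that are not good is at most $\delta_k+o(1)$, where $\delta_k=(4/\eta)\sqrt{2/k}+2/k$.

Let $\mathcal Z$ be a $(\sqrt\eta/2)$-net of the ball of radius $k$ in the range of $\Pi$, of size depending only on $k$ and $\eta$. For a good word $\bc$, choose $\bz\in\mathcal Z$ nearest to $\Pi\bc$. Then
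\[
\sum_t(h_t(\bc)-h_t(\bz))^2=\frac{n\epsilon^2}{d}\Big(\bc^\top Q'\bc+(\Pi\bc-\bz)^\top Q(\Pi\bc-\bz)\Big)\le2(1-\eta)(1+\eta/2)\ln N .
\]
Lemma~\ref{lem:product}, with $\eta/2$ in place of $\eta$, gives $\PP_{\bc_i}[J=i]\le N^{1-\eta/4}\sum_{\bz\in\mathcal Z}\PP_{\bz}[J=i]+o(1)$ for every good $\bc_i$. Averaging over $i$,
\[
\PP[J=i^\star]\le\delta_k+|\mathcal Z|N^{-\eta/4}+o(1)=\delta_k+o(1).
\]
Since $k$ is arbitrary and $\delta_k\to0$, the code is hard. \qed

\subsection{Proof of Lemma~\ref{lem:adacode}}
We work under the hypotheses of Lemma~\ref{lem:adacode}. Put $\Lambda=\ln(N/d)$ and $\tau=(1-\eta/2)\Lambda$. Then $\Lambda\to\infty$, $\Lambda\le(\ln d)^2$ and $n\epsilon^2/d\le2(1-\eta)\Lambda$. The likelihood ratio of $\PP_{\bc}$ to $\PP_{\bm0}$ after $t$ rounds is
\[
L_t(\bc)=\prod_{s\le t}\big(1+y_sh_s(\bc)\big).
\]

Fix $\alpha,\sigma\in(1,2)$ with $\alpha\sigma^2(1-\eta)<1-\eta/2$. Choose $B$ such that the law $N(0,\sigma^2)$ conditioned on $[-B,B]$ has variance $1$. Such a $B$ exists by continuity, and $B>1$. Let $\gamma$ be the product of $d$ copies of this law. On $[-B,B]^d$ we have $|h_t|\le\epsilon B\le1/2$. Define
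\[
\bar L_t=\gamma[L_t],\qquad\iota_t(\bc)=\ln\big(L_t(\bc)/\bar L_t\big).
\]
Note that $\E_{\bm0}[\bar L_t]=1$.

The first step is a strong converse when the hidden word is uniform on the whole cube. We bound a R\'enyi moment, as in \citet{arimoto1973}, under the log-concave prior $\gamma$. We then pass to $\nu$ by Lindeberg's replacement method.

\begin{lemma}\label{lem:cube}
There is $\kappa>0$, depending only on $\eta$, such that for every algorithm and every $t\le n$,
\[
\int\PP_{\bc}[\iota_t(\bc)\ge\tau-3]\,\nu(d\bc)\le\delta,\qquad\text{where }\delta=O\big(e^{-\kappa\Lambda}+\Lambda^{3/2}d^{-1/2}\big).
\]
In particular, $\Lambda^p\delta\to0$ for every fixed $p$.
\end{lemma}

\begin{proof}
\emph{The prior $\gamma$.} Let $\|\cdot\|_\alpha$ be the norm of $L^\alpha(\gamma)$. Fix the history before round $t$, and let $\pi$ be the probability measure proportional to $L_{t-1}^\alpha\,d\gamma$. Its density is $e^{-\|\bc\|^2/(2\sigma^2)}$ times a log-concave function. For such a measure, the inequality of \citet{brascamp1976} states that $\Var_\pi\ip{\ba}{\bc}\le\sigma^2\|\ba\|^2$ for all $\ba$. Hence $\Var_\pi h_t\le\sigma^2\epsilon^2/d$.

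With $\bar h=\pi[h_t]$, write $1+y_th_t=(1+y_t\bar h)(1+z)$, where $z=y_t(h_t-\bar h)/(1+y_t\bar h)$. Then $\pi[z]=0$ and $|z|=O(\epsilon)$. Taylor's theorem gives
\[
\frac{\|L_t\|_\alpha}{\|L_{t-1}\|_\alpha}=(1+y_t\bar h)\,\pi[(1+z)^\alpha]^{1/\alpha}\le(1+y_t\bar h)\Big(1+(1+o(1))\frac{(\alpha-1)\sigma^2\epsilon^2}{2d}\Big).
\]
Under $\PP_{\bm0}$ the factor $1+y_t\bar h$ has conditional mean $1$. So, for all $t\le n$,
\[
\E_{\bm0}\|L_t\|_\alpha\le\exp\big((1+o(1))(\alpha-1)\sigma^2(1-\eta)\Lambda\big).
\]
Put $\theta=1-1/\alpha$. H\"older's inequality gives $\gamma[L_t^{1+\theta}]\le\bar L_t^{\theta}\|L_t\|_\alpha$, and therefore
\[
\int\E_{\bc}\big[e^{\theta\iota_t(\bc)}\big]\gamma(d\bc)=\E_{\bm0}\big[\gamma[L_t^{1+\theta}]\bar L_t^{-\theta}\big]\le\E_{\bm0}\|L_t\|_\alpha .
\]
Since $\alpha-1=\theta\alpha$, Markov's inequality and the choice of $\alpha,\sigma$ yield, for some $\kappa>0$,
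\begin{equation}\label{eq:gauss}
\int\PP_{\bc}[\iota_t(\bc)\ge\tau-4]\,\gamma(d\bc)=O(e^{-\kappa\Lambda}).
\end{equation}

\emph{From $\gamma$ to $\nu$.} Take a smooth $\phi:\mathbb{R}\to[0,1]$ that vanishes below $\tau-4$, equals $1$ above $\tau-3$, and has its first three derivatives bounded by $C$. Put $\Psi(x)=e^x\phi(x)$ and
\[
F(\bc)=\E_{\bc}[\phi(\iota_t(\bc))]=\E_{\bm0}[\bar L_t\Psi(\iota_t(\bc))],\qquad\bc\in[-B,B]^d.
\]
The last expectation is a finite sum, and $\bar L_t$ does not depend on $\bc$. Fix a coordinate $j$, and let $Z_1,Z_2,Z_3$ be the first three derivatives of $\ln L_t$ in $\bc(j)$. The first three derivatives of $\Psi$ are bounded by $Ce^x$, so
\[
|\partial_j^3F(\bc)|\le C\,\E_{\bc}\big[|Z_1|^3+|Z_1||Z_2|+|Z_3|\big].
\]
Under $\PP_{\bc}$, the score
\[
Z_1=\frac\epsilon d\sum_{s\le t}\frac{y_s\ba_s(j)}{1+y_sh_s(\bc)}
\]
is a sum of martingale differences bounded by $2\epsilon/d$. With $\beta=n\epsilon^2/d^2\le2\Lambda/d$, Azuma's inequality gives $\E_{\bc}|Z_1|^3\le C\beta^{3/2}$. Also $|Z_2|\le4\beta$ and $|Z_3|\le16n(\epsilon/d)^3\le16\beta^{3/2}$. Thus $|\partial_j^3F|\le C\beta^{3/2}$ on $[-B,B]^d$.

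The coordinates of $\nu$ and of $\gamma$ are independent and bounded by $B$, with mean $0$ and variance $1$. Replace them one at a time, expanding $F$ to second order about $\bc(j)=0$. This gives $|\nu[F]-\gamma[F]|=O(d\beta^{3/2})=O(\Lambda^{3/2}d^{-1/2})$. Together with \eqref{eq:gauss}, this proves the lemma.
\end{proof}

The second step compares the code with the cube. The algorithm knows the code, so the comparison must hold for all histories at once.

\begin{lemma}\label{lem:transfer}
There is a code that satisfies \eqref{eq:orth} and has the following properties.
\begin{enumerate}
\item[(a)] For all $S\subseteq[N]$ with $|S|=d$ and all $\ba\in\{\pm1\}^d$, we have $\sum_{i\in S}\ip{\ba}{\bc_i}^2\le Cd^2\Lambda$.
\item[(b)] For every sequence of $t\le n$ queries and answers, and every $\lambda>0$,
\[
\hat\nu\{L_t\ge\lambda\}\le2\nu\{L_t\ge e^{-3}\lambda\}+C\Lambda^5e^{-\Lambda}.
\]
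\end{enumerate}
\end{lemma}

\begin{proof}
A $d\times d$ matrix of independent fair signs has norm above $C(\sqrt d+u)$ with probability at most $2e^{-u^2}$ \citep[Theorem~4.4.5]{vershynin2018}. Take $u^2=2d\Lambda$ and sum over the $\binom Nd\le e^{d(1+\Lambda)}$ sets $S$. This shows that (a) holds with probability $1-o(1)$.

For (b), put $\rho(x)=x-\ln(1+x)$, so that $0\le\rho(x)\le x^2$ for $|x|\le1/2$. For $\bw,\bc\in\{\pm1\}^d$ let
\[
f_{\bw}(\bc)=\min\big\{\rho(\epsilon\ip{\bw}{\bc}/d),\ 2\Lambda\epsilon^2/d\big\}.
\]
Let $k=\lceil8\Lambda^5\rceil$, and let $\mathcal H$ consist of the sets
\[
\Big\{\bc:\ip{\bm g}{\bc}-u\sum_{j=1}^kf_{\bw_j}(\bc)\ge z\Big\},\qquad\bm g\in\mathbb{R}^d,\quad u,z\in\mathbb{R},\quad\bw_1,\dots,\bw_k\in\{\pm1\}^d.
\]
For fixed $\bw_1,\dots,\bw_k$ these sets have VC dimension at most $d+2$. By Sauer's lemma, $\mathcal H$ has at most $\Gamma=2^{dk}(2eN/(d+2))^{d+2}$ traces on any $2N$ points, and $\ln\Gamma\le Cd\Lambda^5$. The relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem~5.1]{boucheron2005} states that, with probability at least $1/2$, every $E\in\mathcal H$ satisfies $\hat\nu(E)-\nu(E)\le2\sqrt{\hat\nu(E)\ln(8\Gamma)/N}$. Since $d/N=e^{-\Lambda}$, this implies
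\begin{equation}\label{eq:vc}
\hat\nu(E)\le2\nu(E)+C\Lambda^5e^{-\Lambda}\qquad\text{for all }E\in\mathcal H.
\end{equation}
Fix a code that satisfies \eqref{eq:orth}, (a) and \eqref{eq:vc}.

Property (b) is trivial for $t=0$, so consider a history with $t\ge1$. Put $\bw_s=y_s\ba_s$, $\bm g=\frac\epsilon d\sum_{s\le t}\bw_s$ and $G(\bc)=\ip{\bm g}{\bc}-\sum_{s\le t}f_{\bw_s}(\bc)$. Then
\[
0\le G(\bc)-\ln L_t(\bc)\le\frac{\epsilon^2}d\sum_{s\le t}\Big(\frac{\ip{\bw_s}{\bc}^2}d-2\Lambda\Big)_+ .
\]
Since $\nu\{\ip{\bw}{\bc}^2>dx\}\le2e^{-x/2}$, the right-hand side has $\nu$-mean at most $8\Lambda e^{-\Lambda}$. Hence $\nu\{G>\ln L_t+1\}\le8\Lambda e^{-\Lambda}$.

Next we sparsify $G$ by Maurey's sampling argument. Draw $s_1,\dots,s_k$ independently and uniformly from $[t]$, and put
\[
\hat G(\bc)=\ip{\bm g}{\bc}-\frac tk\sum_{j=1}^kf_{\bw_{s_j}}(\bc).
\]
We have $0\le tf_{\bw}\le4\Lambda^2$. So for each $\bc$, Hoeffding's inequality shows that $|\hat G(\bc)-G(\bc)|>1$ has probability at most $2e^{-\Lambda}$. Some choice of $s_1,\dots,s_k$ therefore satisfies $(\nu+\hat\nu)\{|\hat G-G|>1\}\le4e^{-\Lambda}$. The upper level sets of $\hat G$ lie in $\mathcal H$. With $z=\ln\lambda$, we conclude that
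\begin{align*}
\hat\nu\{\ln L_t\ge z\}&\le\hat\nu\{\hat G\ge z-1\}+4e^{-\Lambda}\\
&\le2\nu\{\hat G\ge z-1\}+C\Lambda^5e^{-\Lambda}\le2\nu\{\ln L_t\ge z-3\}+C\Lambda^5e^{-\Lambda}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adacode}]
Use the code of Lemma~\ref{lem:transfer}. We follow the likelihood of the hidden word at $K=\lceil\Lambda^3\rceil$ checkpoints $t_k=\lfloor kn/K\rfloor$. Define
\[
W_k=\sum_{j=0}^k\bar L_{t_j},\qquad E_k(\bc)=\{L_{t_k}(\bc)\le e^\tau W_k\},\qquad D_k(\bc)=\frac{L_{t_k}(\bc)}{L_{t_{k-1}}(\bc)}.
\]
The sequence $W_k$ is increasing, $\E_{\bm0}[W_k]=k+1$, and $E_0(\bc)$ always holds. Under the law $\PP$ of the game, $E_k$ and $D_k$ are evaluated at $\bc_{i^\star}$. We bound $\PP[E_{k-1}\setminus E_k]$ by separating two cases.

\emph{Large increments.} Let $V(\bc)=\sum_{t_{k-1}<t\le t_k}h_t(\bc)^2$. By Lemma~\ref{lem:transfer}(a), any set $S$ of $d$ indices satisfies
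\[
\sum_{i\in S}V(\bc_i)\le C\Lambda\epsilon^2(n/K+1)\le Cd/\Lambda+C\Lambda\le d.
\]
So fewer than $d$ words have $V>1$, and $\hat\nu\{V>1\}\le e^{-\Lambda}$ for every history.

Fix a word $\bc$, and let $\mathcal F$ be the history up to round $t_{k-1}$. Let $T$ be the first round at which the partial sum of $V(\bc)$ exceeds $1$, or $T=t_k$ if there is none. Put $D'=L_T(\bc)/L_{t_{k-1}}(\bc)$. The process
\[
\prod_{t_{k-1}<s\le t}\frac{(1+y_sh_s(\bc))^2}{1+h_s(\bc)^2}
\]
is a $\PP_{\bm0}$-martingale, and the partial sum of $V(\bc)$ at time $T$ is at most $2$. Hence $\E_{\bm0}[D'^2\mid\mathcal F]\le e^2$. The event $\{V(\bc)>1\}$ is determined at time $T$, and outside it $D_k(\bc)=D'$. Changing measure at time $T$ gives
\begin{align*}
\PP_{\bc}[D_k(\bc)>K^2\mid\mathcal F]&\le\PP_{\bc}[D'>K^2\mid\mathcal F]+\PP_{\bc}[D'\le K^2,\ V(\bc)>1\mid\mathcal F]\\
&\le e^2K^{-2}+K^2\,\PP_{\bm0}[V(\bc)>1\mid\mathcal F].
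\end{align*}
Multiply by $L_{t_{k-1}}(\bc)$ and by the indicator of $E_{k-1}(\bc)$, take $\E_{\bm0}$, and average over the code. We obtain
\begin{equation}\label{eq:large}
\PP[E_{k-1},\ D_k>K^2]\le e^2K^{-2}+K^2e^\tau\,\E_{\bm0}\big[W_{k-1}\,\hat\nu\{V>1\}\big]\le e^2K^{-2}+K^3e^{\tau-\Lambda}.
\end{equation}

\emph{Small increments.} If $E_{k-1}(\bc)$ holds, $E_k(\bc)$ fails and $D_k(\bc)\le K^2$, then $e^\tau W_k<L_{t_k}(\bc)\le K^2e^\tau W_k$. Change measure to $\PP_{\bm0}$ and apply Lemma~\ref{lem:transfer}(b) with $\lambda=e^\tau W_k$:
\begin{align*}
\PP[E_{k-1}\setminus E_k,\ D_k\le K^2]&\le K^2\,\E_{\bm0}\big[e^\tau W_k\,\hat\nu\{L_{t_k}\ge e^\tau W_k\}\big]\\
&\le2K^2\,\E_{\bm0}\big[e^\tau W_k\,\nu\{L_{t_k}\ge e^{\tau-3}W_k\}\big]+CK^3\Lambda^5e^{\tau-\Lambda}.
\end{align*}
On the set $\{L_{t_k}\ge e^{\tau-3}W_k\}$ we have $e^\tau W_k\le e^3L_{t_k}$, and also $\iota_{t_k}\ge\tau-3$ because $W_k\ge\bar L_{t_k}$. By Lemma~\ref{lem:cube}, the last expectation is at most $e^3\delta$. Therefore
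\begin{equation}\label{eq:small}
\PP[E_{k-1}\setminus E_k,\ D_k\le K^2]\le2e^3K^2\delta+CK^3\Lambda^5e^{\tau-\Lambda}.
\end{equation}

\emph{Conclusion.} Sum \eqref{eq:large} and \eqref{eq:small} over $k\in[K]$, and use $\tau-\Lambda=-\eta\Lambda/2$:
\[
\PP[E_K\text{ fails}]\le e^2/K+2e^3K^3\delta+CK^4\Lambda^5e^{-\eta\Lambda/2}=o(1).
\]
On the other hand,
\[
\PP[J=i^\star,\ E_K]=\frac1N\E_{\bm0}\big[L_n(\bc_J)\mathbf 1_{E_K(\bc_J)}\big]\le\frac{(K+1)e^\tau}{N}=o(1).
\]
Thus $\PP[J=i^\star]=o(1)$ uniformly over adaptive algorithms. With \eqref{eq:orth}, this shows that the code is hard.
\end{proof}

\end{document}
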